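\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Wo}{W_{\mathrm{off}}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Gap-Free Clustering Without Logarithmic Loss:\\ Sharp Thresholds and Full Semirandom Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact recovery of the large clusters of a Stochastic Block Model with edge probabilities $p>q$ and arbitrary cluster sizes. Zurek and Chen proved that a trace-regularized semidefinite program (SDP) recovers every cluster whose size $s$ satisfies $(p-q)s\gtrsim\sqrt{pn\log n}$. We show that the same SDP, suitably tuned, succeeds once
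\[
(p-q)s\ \ge\ (2+\theta)\sqrt{q(1-q)n}+O_\theta\Big(\frac{p(1-q)\log n}{p-q}\Big),
\]
for any fixed $\theta>0$. This saves a factor $\sqrt{\log n}$ for constant $p,q$, and can save a polynomial factor when $q\ll p$. In sparse graphs, the constant $2$ is the smallest for which the solution remains block-diagonal. We then give a second algorithm, with a threshold of the same order, that tolerates an unrestricted monotone adversary and even arbitrary edits inside the small clusters. For bounded likelihood ratios its logarithmic term has the information-theoretically optimal constant. As an application, we recover all clusters of size $\Omega((K+\log n)/\delta^2)$ among $K$ clusters with $O(nK\log n/\delta^2+K^4/\delta^4)$ queries to a faulty oracle of bias $\delta$.
\end{abstract}

\section{Introduction}

Graph clustering asks for a partition of a network into groups that are better connected internally than to each other. The Stochastic Block Model (SBM) is the usual testbed for this task, and its thresholds are well understood when all clusters have comparable sizes; see the survey \cite{Abbe}.

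This paper concerns the unbalanced SBM, in which the sizes are arbitrary. Very small clusters cannot be identified, so the aim is to recover the large ones exactly.

Several recent algorithms do this without assuming a gap in the list of sizes. They pay for this generality in two ways: their size threshold is higher than the one known for equal clusters, and they tolerate a weaker adversary. We remove both costs.

\section{Problem Setup and Prior Art}

The vertex set $[n]$, $n\ge3$, is divided into unknown clusters $V_1,\dots,V_K$ of sizes $s_1,\dots,s_K$. Write $i\sim j$ if $i$ and $j$ share a cluster, and let $Y^*$ be the $0/1$ matrix of this relation. The adjacency matrix $A$ is symmetric. Its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with mean $p$ if $i\sim j$ and mean $q$ otherwise. The parameters $1\ge p>q\ge0$ are known and may depend on $n$. Throughout,
\[
\Delta=p-q,\qquad \sigma^2=p(1-q).
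\]
Note that $\sigma^2\ge\Delta$, and that $\sigma^2\ge x(1-x)$ for all $x\in[q,p]$.

\subsection{Algorithms and Prior Results for Unbalanced SBM}

For clusters of one common size $s$, Chen and Xu \cite{CX} proved that a convex relaxation is exact if
\begin{equation}\label{eq:cx}
\Delta s\ \gtrsim\ \sqrt{q(1-q)n}+\sigma^2\log n/\Delta .
\end{equation}
They also showed that every algorithm needs the second term when $\log n\lesssim s\le n/2$. Sharp constants for SDPs are known in several regimes: one hidden cluster \cite{HWXsdp}, boundedly many clusters of linear size \cite{PW}, and $\Theta(\log n)$ equal clusters \cite{GFL}. None of these results allows an arbitrary list of sizes.

Ailon, Chen and Xu \cite{ACX} allowed small clusters, provided that a multiplicative gap separates them from the large ones. The spectral methods of \cite{MPZ} and \cite{MZ} need no gap. They find a large cluster when the largest size $s$ satisfies $\Delta s\gtrsim\sigma\sqrt n\log n$ and $\Delta s\gtrsim\sigma\sqrt n\log^7n$, respectively.

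The strongest general gap-free result that we know of, and the work closest to ours, is that of Zurek and Chen \cite{ZC}. They study the \emph{recovery SDP}
\begin{equation}\label{eq:sdp}
\max_Y\ \langle A-\tau J,\,Y\rangle-\lambda\tr Y\qquad\text{subject to}\quad Y\succeq0,\quad 0\le Y_{ij}\le1,
\end{equation}
where $J$ is the all-ones matrix. The same program on the vertex set $V_k$ alone is the $k$th \emph{oracle SDP}. Their main theorem takes $\tau=(p+q)/2$ and $\lambda\gtrsim\sqrt{pn\log n}$. It shows that the solution of \eqref{eq:sdp} is block-diagonal, that its blocks are the oracle solutions and have rank at most one, and that a block is all-ones when $\Delta s_k\gtrsim\lambda$.

\section{Our Contributions}

We prove the same structure for much smaller $\lambda$. Call $\lambda$ \emph{generic} if it is not an eigenvalue of $G-\tau J$ for any symmetric $0/1$ matrix $G$ of order at most $n$. This excludes finitely many values, so the small random perturbation used in \cite{ZC} makes $\lambda$ generic almost surely.

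\begin{thm}\label{thm:main}
For each $\theta\in(0,\frac12]$ there are constants $B,C$ with the following property. Let $m\ge n$ and $\tau\in[q+\theta\Delta,\,p-\theta\Delta]$, and let $\lambda$ be generic with
\begin{equation}\label{eq:lambda}
\lambda\ \ge\ (2+\theta)\sqrt{q(1-q)n}+B\,\frac{\sigma^2\log m}{\Delta}.
\end{equation}
Then $\varepsilon:=C\sqrt{\sigma^2\log m/(\Delta\lambda)}$ is at most $\theta^2/100$. With probability $1-O(m^{-3})$, the SDP \eqref{eq:sdp} has the unique solution $\widehat Y=\diag(\widehat Y^1,\dots,\widehat Y^K)$, where $\widehat Y^k$ is the unique solution of the $k$th oracle SDP, and for every $k$:
\begin{enumerate}
\item if $(p-\tau)s_k\ge(1+\varepsilon)\lambda$, then $\widehat Y^k=J$;
\item if $(p-\tau)s_k<(1-\varepsilon)\lambda$, then $\widehat Y^k=0$;
\item otherwise, either $\widehat Y^k=0$ or $\widehat Y^k=yy^\top$ with $1-2\varepsilon\le y\le1$ entrywise.
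\end{enumerate}
\end{thm}

Take $m=n$, $\tau=q+\theta\Delta$, and $\lambda$ near its lower bound. Then, whatever the other sizes are, the SDP recovers every cluster with
\[
\Delta s_k\ \ge\ (2+O(\theta))\sqrt{q(1-q)n}+O_\theta(\sigma^2\log n/\Delta).
\]
Thus the equal-size condition \eqref{eq:cx} suffices cluster by cluster. For constant $p,q$, the threshold falls from order $\sqrt{n\log n}$ in \cite{ZC} to order $\sqrt n$, and the relative width of the undecided window in case 3 falls from a constant to $O(n^{-1/4}\sqrt{\log n})$. For $p=n^{-1/4}$ and $q=n^{-1/2}$, the threshold falls from order $n^{5/8}\sqrt{\log n}$ to order $n^{1/2}$.

The first term of \eqref{eq:lambda} has the right order, and in sparse graphs it has the right constant.

\begin{prop}\label{prop:lower}
Fix $\theta\in(0,\frac12]$. Suppose that $q<\tau\le\frac{p+q}2$, that $q(1-q)n\ge\log n$, and that $n-o(n)$ clusters are singletons. In either of the following cases, with probability $1-o(1)$ no solution of \eqref{eq:sdp} is block-diagonal with respect to the clusters:
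\begin{enumerate}
\item[(a)] $1\le\lambda\le c\sqrt{q(1-q)n}$, where $c>0$ is an absolute constant;
\item[(b)] $pn=n^{o(1)}$ and $1\le\lambda\le(2-\theta)\sqrt{q(1-q)n}$.
\end{enumerate}
\end{prop}

\begin{rem}
The case $\theta=\frac12$ of Theorem~\ref{thm:main} gives the conclusions of \cite[Theorem 2]{ZC}. Their $\lambda$ satisfies \eqref{eq:lambda} whenever $\Delta n\ge\sqrt{pn\log m}$, and otherwise no cluster comes near their threshold. The boundary $\Delta s=2\sqrt{qn}$ also appears in \cite{GFL}: below it, the standard SDP for $\Theta(\log n)$ equal clusters fails. For $p=1$ and $q=\frac12$, the order $\sqrt n$ is optimal under the planted clique conjecture. We do not claim optimality among efficient algorithms for all parameters; other methods can pass the spectral threshold when $K\gg\sqrt n$ \cite{CMSW}.
\end{rem}

\subsection{Semirandom Robustness}

A monotone adversary \cite{FK} may add edges inside clusters and delete edges between them. SDPs are known to withstand it when all clusters are large \cite{MS,PW}. The robustness theorem of \cite{ZC} admits small clusters, but forbids any change inside them. That restriction is necessary for \eqref{eq:sdp}.

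\begin{prop}\label{prop:fail}
Let $p=0.501$, $q=0.499$, $\tau=\frac12$, $K=2$, $\lambda\to\infty$ and $s_2=\lceil12\lambda\rceil\le n/2$. With probability $1-o(1)$, one can add edges inside $V_2$ so that no solution of \eqref{eq:sdp} has the form $\diag(J_{s_1\times s_1},Z)$.
\end{prop}

We therefore design a different algorithm, for an adversary stronger than the monotone one. Fix an integer target size $s_*\in[n]$, and let $A'$ be drawn from the SBM. A symmetric $0/1$ matrix $A$ is \emph{admissible} if
\begin{enumerate}
\item $A_{ij}\le A'_{ij}$ whenever $i\not\sim j$, and
\item $A_{ij}\ge A'_{ij}$ whenever $i,j$ lie in one cluster of size at least $s_*$.
\end{enumerate}
Entries inside smaller clusters are unconstrained. Only $A$ is observed.

The algorithm uses two feasibility SDPs in symmetric matrices indexed by a set $U\subseteq[n]$. Both depend on a size $s$ and a noise level $\nu$. The \emph{cut program} asks for a fractional partition $Y$ into parts of size at most $s$, such that the edges it cuts contain no dense piece:
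\begin{equation}\label{eq:cut}
Y\succeq0,\quad 0\le Y\le1,\quad Y\one\le s\one,\qquad (A-qJ)\circ(J-Y)\le Z,\quad Z\preceq\nu I .
\end{equation}
The \emph{verification program} also takes a hint $h\in[0,1]^U$ and a level $\tau_+\in(q,p)$. It asks for a fractional set of size $s$ that is close to $h$ and is internally as well connected as a cluster. Its variables are $X$ and $Z$, and we write $x_i=X_{ii}$ and $r=3\nu/\Delta$:
\begin{subequations}\label{eq:ver}
\begin{gather}
X\succeq xx^\top,\qquad 0\le X_{ij}\le x_i,\qquad \one^\top x=s,\qquad Xh\ge(s-r)x,\label{eq:vera}\\
(pJ-A)\circ X\le Z,\qquad -\nu\diag(x)\preceq Z\preceq\nu\diag(x),\qquad Z\one\le(p-\tau_+)s\,x.\label{eq:verb}
\end{gather}
\end{subequations}

\paragraph{Algorithm 1.} Start with $U=[n]$. For $s=n,n-1,\dots,s_*$, while $U\ne\emptyset$:
\begin{enumerate}
\item Set $\nu=C_0\big(\sqrt{q(1-q)|U|}+\sigma\sqrt s+\sqrt{\log m}\big)$, with $C_0$ as in Appendix~\ref{app:conc}.
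\item Find a feasible point $(Y,Z)$ of \eqref{eq:cut}.
\item For each row $h$ of $Y$, solve \eqref{eq:ver}. If it is feasible, record the set $\{i:x_i>\frac12\}$.
\item Output the distinct recorded sets and remove them from $U$.
\end{enumerate}
The algorithm solves $O(n^2)$ SDPs of polynomial size. As is customary, we treat SDPs as solved exactly.

Let $d(a\|b)$ be the Kullback--Leibler divergence between Bernoulli distributions. Define the Chernoff information and the effective number of clusters by
\[
D=\max_{a\in[q,p]}\min\{d(a\|p),\,d(a\|q)\},\qquad K_*=\min\{n/s_*,\,K\}.
\]

\begin{thm}\label{thm:robust}
In each case below, for a suitable $\tau_+$ and with the stated probability over $A'$, Algorithm~1 outputs exactly the clusters of size at least $s_*$ for every admissible $A$.
\begin{enumerate}
\item[(a)] The probability is $1-O(m^{-3})$ if $m\ge n$ and, for a large absolute constant $C$,
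\[
\Delta^2s_*\ \ge\ C\big(\sigma^2\log m+q(1-q)K_*\big).
\]
\item[(b)] Fix $\theta\in(0,\frac12]$ and $R>1$, take $m=n$, and suppose $\frac pq\le R$ and $\frac{1-q}{1-p}\le R$. The probability is $1-o(1)$ if, for a large constant $C=C(\theta,R)$,
\[
s_*D\ge(1+\theta)\log n\qquad\text{and}\qquad\Delta^2s_*\ge C\,q(1-q)K_* .
\]
\end{enumerate}
\end{thm}

Since $K_*\le n/s_*$, part (a) applies whenever $s_*$ satisfies \eqref{eq:cx}. The constant $1$ in part (b) is optimal even without an adversary. Indeed, consider one cluster of size $s\le n/2$ among singletons, with the ratios above bounded. Hajek, Wu and Xu \cite[Theorem 2 and the following remark]{HWXinfo} show that exact recovery forces $sD\ge\log s-o(\log n)$. This matches (b) when $s=n^{1-o(1)}$. For $s=o(n/\log n)$, the second condition in (b) already implies the first in this example.

Certifying sparsity by an entrywise larger matrix with small top eigenvalue follows the use of the theta function in \cite{FK,FKr}. Deriving a feasibility program from an identifiability proof is a method of robust statistics \cite{HL,KSS}. The advantage of \eqref{eq:cut} here is that its constraint can be tested on one cluster at a time, so errors elsewhere in the graph never enter the bound.

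\subsection{Recursive Clustering}

Algorithm~1 removes clusters from largest to smallest, following the peeling strategy of \cite{ACX}. This is why $K$ can replace $n/s_*$ in Theorem~\ref{thm:robust}. Part (a) immediately gives the following.

\begin{cor}
Let $p,q$ be constants, let $K$ be known, and set $s_*=\lceil C_{p,q}(K+\log n)\rceil$. With probability $1-O(n^{-3})$, for every admissible $A$, Algorithm~1 recovers clusters covering all but $O(K^2+K\log n)$ vertices.
\end{cor}

The recursive procedure of \cite{ZC} leaves $O(K^2\log n)$ vertices and is analyzed without an adversary.

\subsection{Clustering With a Faulty Oracle}

In the model of Mazumdar and Saha \cite{MSa}, an algorithm queries individual entries of an SBM with $p=\frac{1+\delta}2$ and $q=\frac{1-\delta}2$. In the semirandom version \cite{DMT}, an adversary may correct any of the wrong answers.

\begin{thm}\label{thm:oracle}
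Given $K$ and $\delta$, there is a polynomial-time algorithm that, with probability $1-O(n^{-2})$, recovers all clusters of size at least $C(K+\log n)/\delta^2$ using $O(nK\log n/\delta^2+K^4/\delta^4)$ queries. Here $C$ is an absolute constant. The same holds in the semirandom version.
\end{thm}

The table compares efficient algorithms, up to constant factors. Theorem~\ref{thm:oracle} improves the second query term and the threshold for general cluster sizes. It does not match the first query term of \cite{XH}.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}\hline
Queries & Size threshold & Reference\\\hline
$nK\log n/\delta^2+K^4\log^2n/\delta^4$ & all sizes $\Omega(n/K)$ & \cite{PZ}\\
$n(K+\log n)/\delta^2+K^8\log^3n/\delta^4$ & $K^4\log n/\delta^2$ & \cite{XH}\\
$nK\log n/\delta^2+K^9\log K\log^2n/\delta^{12}$ & $K^4\log n/\delta^6$ & \cite{DMT}, semirandom\\
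$nK\log n/\delta^2+K^5\log^2n/\delta^4$ & $K^2\log n/\delta^2$ & \cite{ZC}\\
$nK\log n/\delta^2+K^4/\delta^4$ & $(K+\log n)/\delta^2$ & Theorem~\ref{thm:oracle}, semirandom\\\hline
\end{tabular}
\end{center}

\paragraph{Notation.} $M^{(jk)}$ is the block of $M$ on $V_j\times V_k$, and $M^{(k)}=M^{(kk)}$. The symbol $\le$ is entrywise, $\preceq$ is the semidefinite order, and $\circ$ is the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm. For a set $S$, $\one_S$ is its indicator and $x(S)=\sum_{i\in S}x_i$. The noise matrix is $W=A-\mathbb EA$, or $A'-\mathbb EA'$ when there is an adversary. Setting its diagonal blocks to zero gives $\Wo$.

\section{Proof Outline of Main Theorem}

\paragraph{Setting up the oracle problems.} As in \cite{ZC}, we solve the oracle SDPs and then join their solutions with a dual certificate. Let $\phi$ clip each coordinate to $[0,1]$. For a positive rank-one block $yy^\top$, the first-order conditions are
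\[
y=\phi\big(t\one+W^{(k)}y/\lambda\big),\qquad \lambda t=(p-\tau)\one^\top y .
\]

\paragraph{Freezing the unstable direction.} Near the threshold, deleting one row of noise can move the oracle solution from nearly $J$ to $0$. This obstructs the leave-one-out method of \cite{ZB,AFWZ}, and Zurek and Chen respond by changing $\lambda$ in the leave-one-out problem. We observe that the instability lies entirely in the scalar equation. For fixed $t$, the vector equation is a contraction, so leave-one-out bounds apply directly and uniformly in $t$. We choose $t$ afterwards by the intermediate value theorem. This step involves only the noise within one cluster, and it produces the second term of \eqref{eq:lambda}.

\paragraph{Joining the blocks.} The dual slack matrix of each block maps $y$ to a multiple of $\one$, whether or not the cluster is recovered. We therefore project along $y$ onto $\one^\perp$, where the slack matrix is at least $(1-O(\theta))\lambda$. This oblique projection replaces the orthogonal one in the certificate of \cite{ZC}. It then suffices that $\lambda$ slightly exceed $\|\Wo\|\approx2\sqrt{q(1-q)n}$, which is the first term of \eqref{eq:lambda}.

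\appendix

\section{Concentration Inequalities}\label{app:conc}

Let $G$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. Suppose $\max_i\sum_j\mathbb EG_{ij}^2\le v$. By \cite[Theorem 4.8 and Remark 4.12]{LHY}, for each $\zeta\in(0,1]$ there is a constant $c_\zeta$ such that
\begin{equation}\label{eq:lhy}
\mathbb P\big(\|G\|>(2+\zeta)\sqrt v+t\big)\le Ne^{-t^2/c_\zeta}\qquad(t\ge0).
\end{equation}
By \eqref{eq:lhy} and Bernstein's inequality, there is an absolute constant $C_0\ge1$ such that, for $m\ge\max\{N,3\}$, each of the bounds
\begin{align}
\|G\|&\le C_0\big(\sqrt v+\sqrt{\log m}\big),\label{eq:norm}\\
|w^\top y|&\le C_0\big(\sigma\sqrt{N\log m}+\log m\big)\label{eq:bern}
\end{align}
fails with probability at most $m^{-5}$. In \eqref{eq:bern}, $w\in[-1,1]^N$ has independent centered entries of variance at most $\sigma^2$, and $y\in[0,1]^N$ is independent of $w$.

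\section{Proof of Main Theorem}

Put $\mu=p-\tau$ and $\mu'=\tau-q$; both lie in $[\theta\Delta,\Delta]$. The matrix $M=A-\tau J$ has blocks
\[
M^{(k)}=\mu J+W^{(k)},\qquad M^{(jk)}=-\mu'J+W^{(jk)}\quad(j\ne k).
\]
Set $\beta=\theta/10$ and $C=16C_0/\sqrt\theta$. Since $\varepsilon\le C/\sqrt B$, a large $B$ ensures $\varepsilon\le\beta^2=\theta^2/100$. The definition of $\varepsilon$ gives
\[
\sigma^2s_k\log m=(\varepsilon/C)^2\lambda\Delta s_k\le(\varepsilon/C)^2\lambda\mu s_k/\theta,\qquad \log m\le\sigma^2\log m/\Delta\le(\varepsilon/C)\lambda .
\]
Hence
\begin{equation}\label{eq:eta}
\eta_k:=C_0\big(\sigma\sqrt{s_k\log m}+\log m\big)\le\frac\varepsilon8\max\{\lambda,\mu s_k\}.
\end{equation}
Call cluster $k$ \emph{small} if $\mu s_k\le\beta\lambda$, \emph{large} if $\mu s_k\ge(1+\varepsilon)\lambda$, and \emph{mid-size} otherwise.

\subsection{Oracle SDP Solutions}

\begin{lem}\label{lem:block}
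With probability $1-O(m^{-3})$ over the diagonal blocks of $W$, the following holds. Every cluster has $\|W^{(k)}\|\le\eta_k$. Every cluster that is not small has vectors $y^k,u^k$ and a number $f_k\ge0$, determined by $W^{(k)}$, such that, with $H_k=\lambda I+\diag(u^k)-W^{(k)}$:
\begin{enumerate}
\item[(i)] $1-2\varepsilon\le y^k\le1$, $u^k\ge0$, and $u^k_i=0$ whenever $y^k_i<1$;
\item[(ii)] $H_k\succeq(1-2\beta)\lambda I$ and $(H_k-\mu J)y^k=f_k\one$;
\item[(iii)] $u^k=0$ if $f_k>0$;
\item[(iv)] $y^k=\one$ and $f_k=0$ if $k$ is large, while $f_k>0$ if $\mu s_k<(1-\varepsilon)\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:norm} and \eqref{eq:bern}, we may assume $\|W^{(k)}\|\le\eta_k$ and $\|W^{(k)}\one\|_\infty\le\eta_k$ for all $k$. Fix $k$ and drop it from the notation, so that $W$ stands for $W^{(k)}$ in this proof.

\emph{Large clusters.} Take $y=\one$, $f=0$ and $u=(\mu s-\lambda)\one+W\one$. By \eqref{eq:eta}, $\mu s-\lambda\ge\frac{\varepsilon}{1+\varepsilon}\mu s>\eta$, so $u>0$. The matrix $H=\mu sI+\diag(W\one)-W$ satisfies $H\one=\mu s\one$ and $H\succeq(\mu s-2\eta)I\succeq(1-\varepsilon/4)\lambda I$. This proves (i)--(iv).

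\emph{Mid-size clusters: a contraction.} Now \eqref{eq:eta} gives $\eta\le\varepsilon\lambda/4$. For a symmetric $G$ with $\|G\|\le\lambda/2$, the map $y\mapsto\phi(t\one+Gy/\lambda)$ is $\frac12$-Lipschitz. Let $y(G,t)\in[0,1]^s$ be its unique fixed point, and set $y(G,t)=0$ if $\|G\|>\lambda/2$. When $\|G\|,\|G'\|\le\lambda/2$, subtracting the two fixed-point equations gives
\begin{equation}\label{eq:stab}
\|y(G,t)-y(G',t')\|\le2\sqrt s\,|t-t'|+\frac2\lambda\,\|(G-G')\,y(G',t')\|.
\end{equation}
In particular, $y(t):=y(W,t)$ is continuous in $t$.

\emph{Leaving one row out.} Let $w_i$ be row $i$ of $W$, and let $W_{-i}$ be $W$ with row and column $i$ set to zero. The vector $y(W_{-i},t')$ is always defined and is independent of $w_i$. Apply \eqref{eq:bern} under the unconditioned law and take a union bound over at most $n(2m+1)$ events. With probability $1-O(m^{-3})$, in all mid-size clusters,
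\[
|w_i^\top y(W_{-i},t')|\le\eta\qquad\text{for all $i$ and all }t'\in\{0,\tfrac1m,\tfrac2m,\dots,2\}.
\]
Given $t\in[0,2]$, let $t'$ be a nearest grid point and put $y'=y(W_{-i},t')$. We have $\|W_{-i}\|\le\eta$ and $\|w_i\|\le\eta$, and
\[
\|(W-W_{-i})y'\|\le|w_i^\top y'|+|y'_i|\,\|w_i\|\le2\eta .
\]
So \eqref{eq:stab} gives $\|y(t)-y'\|\le2+4\eta/\lambda\le3$, and therefore $|w_i^\top y(t)|\le\eta+3\|w_i\|\le4\eta$. We have shown
\begin{equation}\label{eq:unif}
\|Wy(t)\|_\infty\le\varepsilon\lambda\qquad\text{for all }t\in[0,2].
\end{equation}

\emph{Choosing $t$.} Let $t\in[1-\varepsilon,1+\varepsilon]$ and $g(t)=t\one+Wy(t)/\lambda$. By \eqref{eq:unif}, the entries of $g(t)$ lie in $[t-\varepsilon,t+\varepsilon]$. Thus $y(t)=\min\{g(t),1\}$, and the pair $y(t)$, $u(t):=\lambda(g(t)-y(t))$ satisfies (i). The corresponding $H$ satisfies $H\succeq(\lambda-\eta)I\succeq(1-2\beta)\lambda I$. Since $\diag(u(t))y(t)=u(t)$, we also have $Hy(t)=\lambda t\one$. Hence
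\[
(H-\mu J)y(t)=f(t)\one,\qquad\text{where } f(t)=\lambda t-\mu\one^\top y(t)\ge\lambda t-\mu s .
\]
If $f(1-\varepsilon)>0$, choose $t=1-\varepsilon$. Then $g(t)\le1$, so $u(t)=0$. This case occurs whenever $\mu s<(1-\varepsilon)\lambda$. Otherwise $f(1-\varepsilon)\le0<f(1+\varepsilon)$, and we choose the smallest zero of the continuous function $f$ in the interval. Both choices satisfy (i)--(iv).
\end{proof}

\subsection{Recovery SDP Solution}

Condition on diagonal blocks for which Lemma~\ref{lem:block} holds. They are independent of $\Wo$. By \eqref{eq:lhy} with $\zeta=\theta/2$ and by \eqref{eq:bern}, with probability $1-O(m^{-3})$,
\begin{equation}\label{eq:off}
\|\Wo\|\le(1-2\beta)\lambda,\qquad \|W^{(jk)}y^k\|_\infty\le\eta_k\quad\text{for all non-small $k$ and all $j\ne k$}.
\end{equation}
The first bound uses $(1-2\beta)(2+\theta)\ge2+\theta/2$, the inequality $\sigma^2\ge\Delta$, and a large enough $B$. The rest of the proof is deterministic.

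Call $k$ \emph{active} if it is not small and $f_k=0$. Put $\widehat Y^k=y^k(y^k)^\top$ for active $k$ and $\widehat Y^k=0$ otherwise. By Lemma~\ref{lem:block}, the block-diagonal matrix $\widehat Y$ is feasible and satisfies conclusions 1--3. We show that it is the unique optimum.

\paragraph{Diagonal blocks.} For small $k$ set $u^k=0$ and $\pi_k=0$. For other $k$ set $\pi_k=y^k/(\one^\top y^k)$. Define
\[
\Pi_k=I-\pi_k\one^\top,\qquad S_k=\lambda I+\diag(u^k)-M^{(k)}.
\]
If $k$ is small, then $\Pi_k=I$ and $S_k\succeq(\lambda-\beta\lambda-\eta_k)I\succeq(1-2\beta)\lambda I$. Otherwise $S_k=H_k-\mu J$, and every vector can be written as $z=\alpha y^k+\Pi_kz$ with $\Pi_kz\perp\one$. By Lemma~\ref{lem:block}(ii) the cross terms vanish, leaving
\[
z^\top S_kz=\alpha^2f_k\,\one^\top y^k+(\Pi_kz)^\top H_k(\Pi_kz).
\]
So for every $k$,
\begin{equation}\label{eq:Sk}
z^\top S_kz\ge(1-2\beta)\lambda\|\Pi_kz\|^2 .
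\end{equation}
Moreover, $\ker S_k$ is spanned by $y^k$ if $k$ is active, and is trivial otherwise.

\paragraph{Off-diagonal blocks.} Define a symmetric matrix $L$ by $L^{(k)}=0$ and, for $j\ne k$,
\begin{align*}
L^{(jk)}&=\mu'J-W^{(jk)}+\Pi_j^\top W^{(jk)}\Pi_k\\
&=\mu'J-\one\pi_j^\top W^{(jk)}-W^{(jk)}\pi_k\one^\top+(\pi_j^\top W^{(jk)}\pi_k)J .
\end{align*}
If $k$ is not small, then $\one^\top y^k\ge s_k/2$, and \eqref{eq:eta} gives $\eta_k\le\varepsilon\mu s_k/(8\beta)\le\beta\mu s_k/8$. By \eqref{eq:off},
\[
\|W^{(jk)}\pi_k\|_\infty\le\beta\mu/4\le\mu'/40 .
\]
This also holds for small $k$, where $\pi_k=0$. Since $\|\pi_j\|_1\le1$, every entry of $L^{(jk)}$ is at least $\mu'(1-\frac3{40})>0$.

\paragraph{Optimality and uniqueness.} Let $u$ be the concatenation of the $u^k$, let $\Pi=\diag(\Pi_1,\dots,\Pi_K)$, and put $S=\lambda I+\diag(u)-M-L$. The blocks of $S$ are $S_k$ and $-\Pi_j^\top W^{(jk)}\Pi_k$. By \eqref{eq:Sk} and \eqref{eq:off},
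\[
z^\top Sz\ge(1-2\beta)\lambda\|\Pi z\|^2-(\Pi z)^\top\Wo(\Pi z)\ge0 .
\]
Therefore every feasible $Y$ satisfies
\[
\langle M-\lambda I,Y\rangle=\sum_iu_iY_{ii}-\langle L,Y\rangle-\langle S,Y\rangle\le\sum_iu_i .
\]
Equality holds if and only if $Y$ is block-diagonal, $S_kY^{(k)}=0$ for all $k$, and $Y_{ii}=1$ whenever $u_i>0$. By Lemma~\ref{lem:block}(i)--(iii), $\widehat Y$ meets these conditions.

Conversely, the conditions force $Y^{(k)}=0$ for inactive $k$ and $Y^{(k)}=c_k\,y^k(y^k)^\top$ for active $k$. In the active case $u^k\ne0$, since otherwise $M^{(k)}y^k=\lambda y^k$ and $\lambda$ would not be generic. An index with $u^k_i>0$ has $y^k_i=1$ and $Y_{ii}=1$, so $c_k=1$. Thus $Y=\widehat Y$.

Finally, substituting any solution of the $k$th oracle SDP for $\widehat Y^k$ keeps $\widehat Y$ feasible and does not lower its value. That solution must therefore equal $\widehat Y^k$. This proves Theorem~\ref{thm:main}.\qed

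\section{Proofs of the Limitations of the Recovery SDP}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $G$ be the submatrix of $A$ on the $N=n-o(n)$ singletons. A block-diagonal solution is diagonal on these vertices. As $\lambda\ge1$, they contribute at most $0$ to its value. It thus suffices to find $X\succeq0$ with nonnegative entries and
\[
\langle G-\tau J-\lambda I,X\rangle>0,
\]
because substituting a small multiple of $X$ then improves the solution.

Let $a=\sqrt{q(1-q)n}$, which tends to infinity, and let $\omega=C_1a$ with $C_1=2C_0+1$. Applying \eqref{eq:norm} to the off-diagonal entries gives $\|G-qJ\|\le\omega$ with probability $1-o(1)$. Then every power of $G+\omega I$ is positive semidefinite and entrywise nonnegative.

(a) Take $X=G+\omega I$. Since $1-\tau\ge(1-q)/2$ and $\one^\top G\one\ge(qN-\omega)N$,
\[
\langle G-\tau J-\lambda I,X\rangle\ge N\Big[\tfrac{1-q}2(qN-\omega)-\omega-\lambda(1+\omega)\Big]\ge Na^2\Big[\tfrac12-cC_1-o(1)\Big].
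\]
This is positive for $c=1/(4C_1)$.

(b) Take $X=(G+\omega I)^\ell$. Since $q\to0$ and $qN\to\infty$, the empirical spectral distribution of $G/a$ converges in probability to the semicircle law on $[-2,2]$ \cite{TVW}. (The diagonal has norm at most $1$ and does not affect the limit.) So, with probability $1-o(1)$, at least $c'N$ eigenvalues of $G$ exceed $(2-\theta/2)a$, where $c'=c'(\theta)>0$. An eigenvalue $g\ge-\omega$ contributes $(g-\lambda)(g+\omega)^\ell\ge-(\lambda+\omega)^{\ell+1}$ to $\langle G-\lambda I,X\rangle$. Hence
\[
\langle G-\lambda I,X\rangle\ge Na^{\ell+1}\Big[\tfrac{c'\theta}2\big(C_1+2-\tfrac\theta2\big)^\ell-(C_1+2-\theta)^{\ell+1}\Big]\ge N
\]
for a large constant $\ell=\ell(\theta)$. On the other hand, $\tau\langle J,X\rangle\le pN(qn+2\omega)^\ell=n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Fix $v\in V_1$. Let $P$ be the set of its neighbors in $V_2$, and let $Q=V_2\setminus P$. With probability $1-o(1)$ we have $|P|,|Q|\ge0.4s_2$ and $\|0.001J+W^{(2)}\|\le\lambda/20$. Set all entries of $A$ on $P\times P$ to $1$. Then
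\[
A^{(2)}-\tfrac12J=\tfrac12\one_P\one_P^\top+E,
\]
where $E$ vanishes on $P\times P$ and $\|E\|\le\lambda/10$.

Suppose that $\diag(J,Z)$ is optimal. Write $\one_P^\top Z\one_P=\alpha|P|^2$ and $\one_Q^\top Z\one_Q=\alpha'|P|^2$, so that $\alpha\le1$. Since $Z\succeq0$ and $|Q|\le\frac32|P|$, we have $\tr Z\ge(\alpha+\frac23\alpha')|P|$. Comparing $Z$ with the feasible block $\one_P\one_P^\top$ gives
\[
\tfrac12|P|^2-\lambda|P|\le\tfrac12\alpha|P|^2-0.9\lambda\big(\alpha+\tfrac23\alpha'\big)|P| .
\]
Equivalently, $\big(\frac{|P|}{2\lambda}-0.9\big)(1-\alpha)+0.6\alpha'\le0.1$. As $|P|\ge4\lambda$, we get $\alpha\ge0.9$ and $\alpha'\le\frac16$.

Represent $\diag(J,Z)$ as a Gram matrix, with one unit vector $e$ for all of $V_1$ and vectors $z_j\perp e$ for $j\in V_2$. Let $z=\sum_jz_j$, which is nonzero. Replace the vector of $v$ by $e\cos t+(z/\|z\|)\sin t$. For small $t\ge0$ the new Gram matrix is feasible, since $\langle z,z_j\rangle\ge0$. The derivative of the objective at $t=0$ is
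\[
(\one_P-\one_Q)^\top Z(\one_P+\one_Q)/\|z\|=(\alpha-\alpha')|P|^2/\|z\|>0,
\]
which contradicts optimality.
\end{proof}

\section{Semirandom Recovery Proof}

\subsection{Deterministic Analysis}

Let $q<\tau_-<\tau_+<p$. Let $U_s$ be the union of the clusters of size at most $s$, and let $\nu_s$ be the value of $\nu$ in round $s$ of Algorithm~1 when $U=U_s$. In this subsection we assume that
\begin{equation}\label{eq:margin}
(\tau_+-\tau_-)s\ge12\nu_s\qquad\text{for all }s_*\le s\le n,
\end{equation}
and that $W=A'-\mathbb EA'$ has the following properties.
\begin{enumerate}
\item[(E1)] For all $s_*\le s\le n$, the restriction of $\Wo$ to $U_s$ has norm at most $\nu_s$, and so does each $W^{(k)}$ with $s_k\le s$.
\item[(E2)] For each cluster $V$ with $|V|\ge s_*$ and each $i\in V$, $\ \sum_{j\in V}W_{ij}\ge-(p-\tau_+)|V|$.
\item[(E3)] For each cluster $V$ with $|V|\ge s_*/2$ and each $i\notin V$, $\ \sum_{j\in V}W_{ij}\le(\tau_--q)\max\{|V|,s_*\}$.
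\end{enumerate}
Fix an admissible $A$ and $s\ge s_*$. Restrict all matrices to $U=U_s$, and write $\nu=\nu_s$ and $r=3\nu/\Delta$. By \eqref{eq:margin}, $r\le s/4$.

\begin{lem}\label{lem:complete}
Program \eqref{eq:cut} is feasible. For every feasible point $(Y,Z)$ and every cluster $V$ of size $s$, some row $h$ of $Y$ has $h(V)\ge s-r$. Program \eqref{eq:ver} is feasible for this $h$.
\end{lem}

\begin{proof}
The pair $(Y^*,\Wo)$ satisfies \eqref{eq:cut}. Indeed, inside a cluster both sides of the entrywise constraint vanish, and between clusters $A_{ij}-q\le W_{ij}$.

Now let $(Y,Z)$ be any feasible point. On $V\times V$ we have $A_{ij}-q\ge\Delta+W_{ij}$ and $1-Y_{ij}\ge0$. The restrictions of $J$ and $Y$ to $V$ are positive semidefinite with trace at most $s$. So by (E1),
\[
\nu s\ge\one_V^\top Z\one_V\ge\sum_{i,j\in V}(\Delta+W_{ij})(1-Y_{ij})\ge\Delta\sum_{i,j\in V}(1-Y_{ij})-2\nu s .
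\]
Averaging over $i\in V$ yields a row $h$ with $h(V)\ge s-r$.

For \eqref{eq:ver}, take $X=\one_V\one_V^\top$, and let $Z$ equal $-W$ on $V\times V$ and $0$ elsewhere. Then \eqref{eq:vera} holds because $h(V)\ge s-r$. The three conditions in \eqref{eq:verb} follow from admissibility, (E1) and (E2), respectively.
\end{proof}

\begin{lem}\label{lem:sound}
Let $h\in[0,1]^U$ satisfy $h(U)\le s$. If $(X,Z)$ satisfies \eqref{eq:ver}, then $x=\one_V$ for a cluster $V$ with $|V|=s$ and $h(V)\ge s-2r$.
\end{lem}

\begin{proof}
The constraint $X\succeq xx^\top$ gives $0\le x\le1$. By admissibility and \eqref{eq:verb},
\begin{equation}\label{eq:Zlow}
Z_{ij}\ge(\Delta-W_{ij})X_{ij}\qquad\text{whenever }i\not\sim j .
\end{equation}

\emph{Step 1: the hint is close to a cluster.} The semidefinite bounds in \eqref{eq:verb} give
\[
\sum_{i\not\sim j}Z_{ij}=\one^\top Z\one-\sum_k\one_{V_k}^\top Z\one_{V_k}\le2\nu s .
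\]
Also $\langle\Wo,X\rangle\le\nu\tr X=\nu s$. Summing \eqref{eq:Zlow} therefore gives $\sum_{i\not\sim j}X_{ij}\le rs$. By \eqref{eq:vera},
\[
(s-r)s\le\one^\top Xh\le rs+\sum_kx(V_k)h(V_k)\le rs+s\max_kh(V_k).
\]
So some cluster $V\subseteq U$ has $h(V)\ge s-2r$, and in particular $s/2\le|V|\le s$. Put $T=U\setminus V$. Then $h(T)\le2r$, so for every $i$,
\begin{equation}\label{eq:row}
\sum_{j\in V}X_{ij}\ge(Xh)_i-x_ih(T)\ge(s-3r)x_i .
\end{equation}

\emph{Step 2: no mass lies outside this cluster.} Let $b=x(T)$. Then
\[
\sum_{j\in V}(1-x_j)=|V|-s+b\le b .
\]
Since $X\succeq xx^\top$, there are vectors $\xi_i$ and a unit vector $\xi_0$ with $\langle\xi_i,\xi_j\rangle=X_{ij}$ and $\langle\xi_i,\xi_0\rangle=x_i$. They satisfy $\|\xi_i\|^2=x_i$ and $\|\xi_j-\xi_0\|^2=1-x_j$. By (E3), (E1) and the Cauchy--Schwarz inequality,
\[
\sum_{i\in T,\,j\in V}W_{ij}X_{ij}=\sum_{i\in T}x_i\sum_{j\in V}W_{ij}+\sum_{i\in T,\,j\in V}W_{ij}\langle\xi_i,\xi_j-\xi_0\rangle\le(\tau_--q)sb+\nu b .
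\]
Together with \eqref{eq:Zlow} and \eqref{eq:row}, this gives
\[
\one_T^\top Z\one_V\ge\Delta(s-3r)b-(\tau_--q)sb-\nu b=(p-\tau_-)sb-10\nu b .
\]
On the other hand, \eqref{eq:verb} gives
\[
\one_T^\top Z\one_V=\one_T^\top Z\one-\one_T^\top Z\one_T\le(p-\tau_+)sb+\nu b .
\]
Hence $\big((\tau_+-\tau_-)s-11\nu\big)b\le0$, and \eqref{eq:margin} forces $b=0$. Now $x(V)=s\ge|V|$ and $x\le1$, so $|V|=s$ and $x=\one_V$.
\end{proof}

Suppose that round $s$ of Algorithm~1 starts with $U=U_s$, as it does for $s=n$. By Lemma~\ref{lem:sound}, every recorded set is a cluster of size $s$. Conversely, let $V$ be such a cluster, and let $h$ be the row given by Lemma~\ref{lem:complete}. Every other cluster has $h$-mass at most $r<s-2r$, so the set recorded for $h$ is $V$. The round thus ends with $U=U_{s-1}$. By induction, the algorithm outputs exactly the clusters of size at least $s_*$.

\subsection{Proof of Theorem~\ref{thm:robust}}

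It remains to choose $\tau_\pm$ and to verify (E1)--(E3) and \eqref{eq:margin}.

By \eqref{eq:norm}, (E1) fails with probability $O(m^{-4})$. By the Chernoff bound, each inequality in (E2) fails with probability at most $e^{-s_*d(\tau_+\|p)}$, and each inequality in (E3) with probability at most $e^{-s_*d(\tau_-\|q)}$. The latter bound remains valid when $|V|<s_*$: the moment generating function of a centered variable is at least $1$, so raising the number of summands to $s_*$ only increases it. At most $2K_*$ clusters have size at least $s_*/2$. The total failure probability is therefore at most
\begin{equation}\label{eq:fail}
O(m^{-4})+ne^{-s_*d(\tau_+\|p)}+2nK_*e^{-s_*d(\tau_-\|q)} .
\end{equation}

Put $\rho=\sigma^2/(\Delta^2s_*)$, and note that $1/(\Delta s_*)\le\rho$. For $s\ge s_*$ we have $|U_s|\le\min\{n,Ks\}\le K_*s$. In both parts of the theorem $q(1-q)K_*\le\Delta^2s_*/C$, so
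\begin{equation}\label{eq:nu}
\frac{\nu_s}{\Delta s}\le C_0\big(C^{-1/2}+\sqrt\rho+\rho\sqrt{\log m}\big).
\end{equation}
Finally, Taylor's formula gives, for $a,b\in[q,p]$,
\begin{equation}\label{eq:kl}
d(a\|b)=\int_b^a\frac{a-x}{x(1-x)}\,dx\ \ge\ \frac{(a-b)^2}{2\sigma^2}.
\end{equation}

\paragraph{Part (a).} Take $\tau_-=q+\Delta/3$ and $\tau_+=q+2\Delta/3$. By \eqref{eq:kl}, both exponents in \eqref{eq:fail} are at least $(C/18)\log m$. So \eqref{eq:fail} is $O(m^{-3})$ if $C\ge90$. Moreover $\rho\le1/(C\log m)$, so \eqref{eq:nu} implies \eqref{eq:margin} for large $C$.

\paragraph{Part (b).} On $[q,p]$ we have $x(1-x)\ge q(1-p)\ge\sigma^2/R^2$. Thus $d(\cdot\|p)$ and $d(\cdot\|q)$ are $(R^2\Delta/\sigma^2)$-Lipschitz on this interval. With \eqref{eq:kl}, this gives
\[
\frac{\Delta^2}{8\sigma^2}\le D\le\frac{R^2\Delta^2}{\sigma^2}.
\]
Let $\tau_0\in(q,p)$ attain the maximum defining $D$, and set
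\[
\gamma=\frac{\theta}{80R^2},\qquad \tau_+=\tau_0+\gamma(p-\tau_0),\qquad \tau_-=\tau_0-\gamma(\tau_0-q).
\]
Then $\tau_+-\tau_-=\gamma\Delta$. Both $d(\tau_+\|p)$ and $d(\tau_-\|q)$ are at least $D-\gamma R^2\Delta^2/\sigma^2\ge(1-\theta/10)D$.

Since $\sigma^2\le Rq(1-q)$, we have $s_*D\ge CK_*/(8R)$. Taking $C\ge80R/\theta$ gives $1\le K_*\le e^{\theta s_*D/10}$. Hence \eqref{eq:fail} is at most
\[
O(n^{-4})+3n\,e^{-(1-\theta/5)s_*D}=O(n^{-\theta/2}).
\]
Lastly, $\rho\le R^2/(s_*D)\le R^2/\log n$, so the right side of \eqref{eq:nu} is $C_0C^{-1/2}+o(1)$. This is at most $\gamma/12$ for large $C$ and $n$, which gives \eqref{eq:margin}.\qed

\section{Proof for Clustering With a Faulty Oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
We use the vertex-by-vertex scheme of \cite{MSa}, with Algorithm~1 in place of its exhaustive search. Let $s_*=\lceil C(K+\log n)/\delta^2\rceil$ and $N=\lceil10\log n/\delta^2\rceil$, with $C\ge10$ so that $N\le s_*$. Maintain a pool of unassigned vertices and a list of discovered clusters, both initially empty. Process the vertices $i=1,\dots,n$ as follows.
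\begin{enumerate}
\item For each discovered cluster, query $i$ against its first $N$ members. If a majority of the answers is $1$, add $i$ to that cluster and move to the next vertex.
\item If $i$ joins no cluster, query it against the whole pool and add it to the pool. If the pool now has at least $s_*$ vertices, run Algorithm~1 on it with $m=n$ and all diagonal entries set to $1$. Move each returned set from the pool to the list.
\end{enumerate}

Consider the ideal run, in which all votes and all calls to Algorithm~1 are correct. A cluster is discovered exactly when its $s_*$th vertex arrives, and its later vertices join it by vote. The pools and the voters in this run depend only on the true partition, so we may take a union bound over them.

Each pool is an SBM with $\Delta=\delta$ and at most $K$ clusters, and the diagonal convention and any corrected answers are admissible changes. By Theorem~\ref{thm:robust}(a), for large $C$, each of the at most $n$ calls fails with probability $O(n^{-3})$. By Hoeffding's inequality, each of the at most $n^2$ votes fails with probability at most $e^{-N\delta^2/2}\le n^{-5}$, and corrections cannot spoil a correct vote. So with probability $1-O(n^{-2})$ the actual run coincides with the ideal one.

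In that run, the votes use $O(nK\log n/\delta^2)$ queries. At most $s_*$ vertices of each cluster ever enter the pool, so step 2 uses at most $\min\{n,Ks_*\}^2$ queries in total. If $K\ge\log n$, this is at most $(Ks_*)^2=O(K^4/\delta^4)$. Otherwise it is at most $nKs_*=O(nK\log n/\delta^2)$.
\end{proof}

\end{document}
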